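\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{One-Round Excess Risk Bounds for Distributed and Federated Learning of Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study learning problems in which $K$ nodes each hold $n$ i.i.d.\ samples in dimension $d$ and send a single message to a server. Let $N=nK$. For least squares with bounded data and a bounded optimal model, we give a protocol with $O(d\log^2N)$ bits per node and excess risk $O(\min\{(d+\log N)/N,1/\sqrt N\})$. This is the centralized minimax rate whenever $d\ge\log N$, and it requires no condition on the number of nodes or on the conditioning of the data. In contrast, averaging local models has worst-case excess risk $\Omega(1/(n\log 2K))$ when $\log 2K\le n/2$, however the models are trained. For the absolute loss on the unit ball, with bounded data and $B$ bits per node, we show that the minimax excess risk is $(n+K\min\{n,B\sqrt n\})^{-1/2}$ up to factors polynomial in $d$ and $\log N$, provided that $d\gtrsim\log N$ and $B\gtrsim d\log N$. The upper bound holds for all convex Lipschitz losses of a linear model.
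\end{abstract}

\section{Introduction}
A learning system is judged by its population risk, which is its average loss on new data. In distributed and federated learning \cite{fed}, each of $K$ nodes holds $n$ samples, and the purpose of cooperating is to approach the risk that would be possible with all $N=nK$ samples in one place. The least demanding form of cooperation has a single round. Each node sends one short message to a server, and the server produces a model.

Barnes, Dytso and Poor \cite{bdp} studied the case in which the messages are local models and the server averages them. Building on \cite{rz,xr}, they bounded the expected generalization error by per-node information quantities with an additional factor of $1/K$. Their result covers Bregman losses for location models and, under a further assumption, for linear models. It was extended in \cite{scz,wlm}. These bounds show that the population risk of the average is close to its empirical risk. They do not show that either risk is close to optimal. It is therefore natural to ask whether one short message per node can give a linear model the benefit of all $N$ samples.

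Existing answers come with restrictions. Averaging reduces variance but not bias \cite{dane}, so its guarantees limit the number of nodes \cite{zdw,jain} or rely on having enough local data relative to the dimension \cite{ds,dm}. For general smooth losses, the one-round protocol of \cite{mre} with $B$-bit messages has an estimation error term that decays only as $(KB)^{-1/d}$. The usual remedy is interaction. For ridge regression with regularization $N^{-1/2}$, the optimization methods of \cite{disco} and \cite{dsvrg} take about $K^{1/4}$ and $1+(K/n)^{1/4}$ rounds, respectively, and multi-round methods for nonsmooth losses appear in \cite{fone}. Arjevani and Shamir \cite{as} proved that one round with $o(d^2)$ bits can be useless even when the local objectives are similar quadratics. As they point out, their instances do not arise from i.i.d.\ data.

In this work, we show that least squares on bounded i.i.d.\ data needs no interaction. With $O(\log N)$ vectors per node, one round attains the centralized minimax rate for every $K$, provided that the optimal model has bounded norm and $d\ge\log N$. The covariance may be arbitrary, the model may be misspecified, and $n$ may be much smaller than $d$. We also prove that no choice of local algorithms gives model averaging this guarantee.

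For other convex Lipschitz losses, we show that the centralized rate $1/\sqrt N$ is attained in one round if each node sends two vectors and about $\sqrt{nd\log N}$ of its samples. About $\sqrt n$ samples suffice if the loss is smooth. For the absolute loss we prove a converse, which determines the tradeoff between bits and risk up to factors polynomial in $d$ and $\log N$ when $d\gtrsim\log N$ and $B\gtrsim d\log N$. Up to these factors, each transmitted bit is worth $\sqrt n$ samples. Thus, in logarithmic dimension and with more than polylogarithmically many nodes, the squared loss needs polylogarithmically many bits per node while the absolute loss needs about $\sqrt n$.

Several ingredients are borrowed. The least squares protocol combines averaged stochastic gradient descent (SGD) \cite{pj,bm,jain} with one Hessian sketch step \cite{ihs}, using a sparse sketch similar to that of \cite{cw}. The general protocol uses a gradient-corrected objective as in \cite{svrg,dane}. In those methods a gradient is evaluated at a common point, which must first be broadcast. We remove the broadcast by letting each node use its own point, and we show that the remaining error can be corrected from very little data.

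\subsection{Technical Preliminaries}
Node $k$ holds a dataset $S_k$ of $n\ge3$ samples, and all $N$ samples are i.i.d.\ from an unknown distribution $\pi$. For a loss $\ell(w,z)$ with $w\in\R^d$, the population risk and the excess risk are
$$L(w)=\E_\pi[\ell(w,Z)],\qquad \Ex(w)=L(w)-L(w^*),$$
where $w^*$ is the optimal model specified below. In a \emph{one-round protocol}, each node computes a message from its own dataset, and a server with no data computes $\widehat W$ from the $K$ messages. Our protocols use only private randomness.

Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_M^2=v^\top Mv$, $\Ball$ for the unit ball, and $\Pi$ for projection onto $\Ball$. A bar denotes an average over the $K$ nodes. Our upper bounds use one of two assumptions.

\begin{ass}\label{ass:ls}
The loss is $\ell(w,(x,y))=(\ip wx-y)^2$, with $\|X\|\le1$ and $\E Y^2<\infty$. The risk has a minimizer $w^*$ over $\R^d$ with $\|w^*\|\le r$. With $\Sigma=\E[XX^\top]$, the residual $\xi=Y-\ip{w^*}X$ satisfies $\E[\xi^2XX^\top]\preceq\sigma^2\Sigma$.
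\end{ass}
Under this assumption $\E[\xi X]=0$ and $\Ex(w)=\|w-w^*\|_\Sigma^2$. We put
$$\nu=r^2+\sigma^2,\quad \Sigma_\lambda=\Sigma+\lambda I,\quad d_\lambda=\tr(\Sigma\Sigma_\lambda^{-1}).$$
The effective dimension $d_\lambda$ is at most $\min\{d,1/\lambda\}$.

\begin{ass}\label{ass:cvx}
For each $z$, the function $\ell(\cdot,z)$ is convex and $1$-Lipschitz on $\R^d$. The model $w^*$ minimizes $L$ over $\Ball$, and outputs must lie in $\Ball$.
\end{ass}
Here $\nabla\ell(w,z)$ is a fixed measurable choice of subgradient and $\nabla L(w)=\E[\nabla\ell(w,Z)]$. We call the loss \emph{smooth} if $\nabla\ell(\cdot,z)$ is $1$-Lipschitz on $\R^d$.

We will use the standard bound for projected gradient steps. If $w_1=0$, $w_{t+1}=\Pi(w_t-g_t/(G\sqrt R))$ and $\E\|g_t\|^2\le G^2$, then
\begin{equation}\label{eq:sgd}
\frac1R\sum_{t=1}^R\E\ip{g_t}{w_t-w}\le\frac G{\sqrt R}\quad\text{for all }w\in\Ball.
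\end{equation}
We also need the following two results.

\begin{thm}[Theorem 7.7.1 in \cite{tropp}]\label{thm:tropp}
Let $H_j$ be finitely many independent, centered, symmetric random matrices with $\lambda_{\max}(H_j)\le a$. Suppose that $\sum_j\E H_j^2\preceq V$. Then for $t\ge\|V\|^{1/2}+a/3$,
$$\Pr\Big\{\lambda_{\max}\Big(\sum_jH_j\Big)\ge t\Big\}\le\frac{4\tr V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+at/3}\Big).$$
\end{thm}

An algorithm is $(\eta,\delta)$-differentially private if its output laws $P,P'$ on any two datasets that differ in one sample satisfy $P(E)\le e^\eta P'(E)+\delta$ for all events $E$.

\begin{thm}[Gaussian Composition \cite{bs}]\label{thm:dp}
Suppose that an algorithm sees its data only through $R$ adaptively chosen vector queries, each answered with independent $\mathcal N(0,\varsigma^2I)$ noise. Suppose that replacing one sample changes each query by at most $\Delta$ in norm, and let $\kappa=R\Delta^2/(2\varsigma^2)$. Then the algorithm is $(\kappa+2\sqrt{\kappa\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.
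\end{thm}

\section{One-Round Learning and Model Aggregation}
We begin with the architecture of \cite{bdp}. Node $k$ computes $W_k=\mathcal A_k(S_k)\in\R^d$, possibly using private randomness, and the server outputs $\bar W$. The algorithms may depend on $n$ and $K$ and may include any form of bias correction. The following bound uses polynomial approximation, in the spirit of work on support size estimation \cite{wy}.

\begin{thm}[Limits of Averaging]\label{thm:avg}
Let $\log(2K)\le n/2$. For any $\mathcal A_1,\ldots,\mathcal A_K$, there is a distribution satisfying Assumption \ref{ass:ls} with $r=1$, $\sigma=0$ and $|Y|\le1$ for which
$$\E[\Ex(\bar W)]\ge\frac c{n\log(2K)}.$$
\end{thm}
\begin{proof}
It is enough to use one coordinate. Let $X$ be Bernoulli$(p)$ and $Y=w^*X$ with $w^*=\pm1$, so that $\Ex(w)=p(w-w^*)^2$. Suppose that the expected excess risk is at most $\varepsilon$ for both signs and all $p\in(0,1/2]$.

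For $x\in\{0,1\}^n$, let $f_k(x)$ be half the difference between the means of $W_k$ under $w^*=1$ and $w^*=-1$, given covariates $x$. Then $f_k(0)=0$. If $\mathbf X_k$ denotes the covariates at node $k$, Jensen's inequality gives
$$\E\Big(\frac1K\sum_kf_k(\mathbf X_k)-1\Big)^2\le\frac\varepsilon p.$$
Put $f=\frac1K\sum_kf_k$ and $q(p)=\E_pf(\mathbf X_1)$. Then $q$ is a polynomial with $q(0)=0$, and by independence of the nodes,
$$|q(p)-1|\le\sqrt{\varepsilon/p},\qquad\Var_pf(\mathbf X_1)\le K\varepsilon/p.$$

Let $a=\log(2K)$ and $p_0=a/n$. We may assume that $\varepsilon\le p_0/32$, since otherwise the claim holds. For complex $z$ with $|z-p_0|=2p_0$, a change of measure and the Cauchy--Schwarz inequality give
$$|q(z)-q(p_0)|\le\sqrt K\Big(1+\frac{|z-p_0|^2}{p_0(1-p_0)}\Big)^{n/2}\le e^{5a}.$$
By Cauchy's estimates, the Taylor polynomial $P$ of $q$ at $p_0$ of degree $j=\lceil8a+3\rceil$ is within $e^{5a}2^{-j}\le1/8$ of $q$ on $[0,p_0]$. Hence $|1-P(0)|\ge7/8$, while $|1-P|\le3/8$ on $[16\varepsilon,p_0]$. The extremal growth property of the Chebyshev polynomial $T_j$ yields
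$$7/3\le T_j(1+64\varepsilon/p_0)\le\exp\big(j\sqrt{128\varepsilon/p_0}\big).$$
Thus $\varepsilon\ge cp_0/j^2$, which proves the claim.
\end{proof}

In the worst case, then, averaging gains at most a logarithmic factor from additional nodes, whatever its generalization error may be.

\subsection{Improved Aggregation for Least Squares}
A Newton step from the averaged model would remove its bias. To take this step without a second round, the server needs two things.
\begin{itemize}
\item[(a)] It needs the gradient at the averaged model, a point that no node knows. Since the gradient is affine, this equals the average of the gradients at the local models.
\item[(b)] It needs an approximation of $\Sigma$. No node can describe this matrix, but one vector from each node gives a squared relative error of order $d/K$ when $K\gtrsim d$.
\end{itemize}
The squared bias of the average is of order $1/n$. If $K\le d$, this is already at most $d/N$. If $K>d$, the approximate Newton step should reduce it to $(1/n)(d/K)=d/N$. The two regimes meet, which is why no condition on $K$ is needed.

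The protocol has two parameters $\lambda$ and $D$, which must satisfy
\begin{equation}\label{eq:par}
\frac{800\log N}N\le\lambda\le1,\qquad\max\{1,d_\lambda\}\le D\le\frac1\lambda.
\end{equation}
The choice $D=\min\{d,1/\lambda\}$ is valid for every distribution. Set
$$h=\lfloor n/2\rfloor,\quad\mu=\max\{\lambda,4/h\},\quad\gamma=1/(\mu h)\le1/4.$$
\begin{enumerate}
\item Node $k$ starts from $w_0=0$ and runs
$$w_t=w_{t-1}-\gamma(\ip{w_{t-1}}{X_t}-Y_t)X_t$$
on its first $h$ samples. It forms
$$V_k=\frac1h\sum_{t=0}^{h-1}w_t,\qquad G_k=-\mu w_h.$$
\item If $\lambda\ge4/h$ or $K\le D$, the node sends only $V_k$, and the server outputs $\widehat W=\bar V$.
\item Otherwise, let
$$m=\min\{h,\lceil800D\log N/K\rceil\},\quad s=\lfloor h/m\rfloor.$$
The node takes $m$ disjoint groups of $s$ unused samples. For each group it forms $U=s^{-1/2}\sum_i\epsilon_iX_i$ with independent uniform signs $\epsilon_i$. It sends $V_k$, $G_k$ and these $m$ vectors. The server lets $\widehat\Sigma$ be the average of all $J=mK$ matrices $UU^\top$, and outputs
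$$\widehat W=\bar V-(\widehat\Sigma+\lambda I)^{-1}\bar G.$$
\end{enumerate}
Each node sends $O(\log N)$ vectors. It sends at most three unless $D<K<800D\log N$.

\begin{thm}[Least Squares in One Round]\label{thm:ls}
Under Assumption \ref{ass:ls} and \eqref{eq:par}, for all $K,d\ge1$,
$$\E[\Ex(\widehat W)]\le C\Big(\lambda r^2+\frac{(r^2+\sigma^2)D}{nK}\Big).$$
\end{thm}

We first analyze step 1. The last assertion of the next lemma says that the rescaled final iterates estimate the gradient at $\bar V$ as accurately as order $N$ fresh samples would.

\begin{lem}\label{lem:sgd}
Let $u=\bar V-w^*$ and $\zeta=\bar G-\Sigma u$. Then
\begin{align}
\E\|u\|_\Sigma^2&\le\mu r^2+8\nu D/(hK),\label{eq:u1}\\
\lambda\E\|u\|^2&\le\lambda r^2+8\nu D/(hK),\label{eq:u2}\\
\E[uu^\top]&\preceq2\nu I,\label{eq:u3}\\
\E[\zeta\zeta^\top]&\preceq4\nu\Sigma/(hK).\label{eq:u4}
\end{align}
\end{lem}
\begin{proof}
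At one node, put $\delta_t=w_t-w^*$ and $A=I-\gamma\Sigma$. Then $\delta_t=A\delta_{t-1}-\gamma\zeta_t$, where
$$\zeta_t=(\ip{\delta_{t-1}}{X_t}-\xi_t)X_t-\Sigma\delta_{t-1}$$
is a martingale difference sequence. We claim that
\begin{equation}\label{eq:ind}
\E[\delta_t\delta_t^\top]\preceq(r^2+\nu)I,\qquad\E[\zeta_{t+1}\zeta_{t+1}^\top]\preceq4\nu\Sigma.
\end{equation}
The first bound implies the second, because $X_{t+1}$ is independent of $\delta_t$ and therefore
$$\E[\zeta_{t+1}\zeta_{t+1}^\top]\preceq2(r^2+\nu)\Sigma+2\sigma^2\Sigma=4\nu\Sigma.$$
If the second bound holds at all earlier times, then unrolling the recursion gives
$$\E[\delta_t\delta_t^\top]\preceq r^2I+4\nu\gamma^2\sum_{j<t}A^{2j}\Sigma\preceq(r^2+4\nu\gamma)I.$$
This proves \eqref{eq:ind} by induction, and \eqref{eq:u3} follows by Jensen's inequality.

Summing the updates gives $G_k=\frac1h\sum_{t=1}^h(\Sigma\delta_{t-1}+\zeta_t)$. Thus $\zeta=\frac1h\sum_t\bar\zeta_t$ is an average of $hK$ centered, uncorrelated terms, which proves \eqref{eq:u4}.

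Finally, with $P_i=\gamma\sum_{j<i}A^j$,
$$u=-\mu P_hw^*-\frac1h\sum_{t=1}^{h-1}P_{h-t}\bar\zeta_t=:u_0+u_1.$$
On an eigenvector of $\Sigma$ with eigenvalue $x$, each $P_i$ with $i\le h$ acts as a number in $[0,\min\{1/\mu,1/x\}]$. Hence the deterministic part satisfies $\|u_0\|\le r$ and $\|u_0\|_\Sigma^2\le\mu r^2$. The part $u_1$ is centered. Summing over eigenvalues, both $\E\|u_1\|_\Sigma^2$ and $\mu\E\|u_1\|^2$ are at most
$$\frac{4\nu}{hK}\sum_x\min\{x/\mu,1\}\le\frac{8\nu d_\mu}{hK}.$$
Since $\mu\ge\lambda$ and $d_\mu\le D$, we obtain \eqref{eq:u1} and \eqref{eq:u2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ls}]
Note that $hK\ge N/3$. In step 2, either $\mu=\lambda$ or $\mu=4/h\le4D/(hK)$, so \eqref{eq:u1} gives the result.

Now consider step 3. Here $\mu=4/h$ and $K>D$, so
\begin{equation}\label{eq:small}
\E\|u\|_\Sigma^2\le12\nu/h.
\end{equation}
Also $Js\ge hK/2\ge N/6$. The vectors $U_1,\ldots,U_J$ are i.i.d., independent of $(u,\zeta)$, and satisfy $\E[UU^\top]=\Sigma$. For any $M\succeq0$, expanding over the signs gives
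\begin{align}
\E\big[\|U\|_M^2UU^\top\big]&=\tfrac1s\E\big[\|X\|_M^2XX^\top\big]\nonumber\\
&\quad+\tfrac{s-1}s\big(\tr(M\Sigma)\Sigma+2\Sigma M\Sigma\big)\nonumber\\
&\preceq\big(\|M\|/s+3\tr(M\Sigma)\big)\Sigma.\label{eq:four}
\end{align}

We first show that the event $\mathcal G=\{\widehat\Sigma+\lambda I\succeq\Sigma_\lambda/2\}$ is likely. Let
$$H_j=J^{-1}\Sigma_\lambda^{-1/2}(\Sigma-U_jU_j^\top)\Sigma_\lambda^{-1/2}.$$
Then $\lambda_{\max}(H_j)\le1/J$, and \eqref{eq:four} with $M=\Sigma_\lambda^{-1}$ gives
$$\sum_j\E H_j^2\preceq\Big(\frac1{Js\lambda}+\frac{3D}J\Big)\Sigma\Sigma_\lambda^{-1}.$$
The first term in parentheses is at most $6/(800\log N)$. The second is at most $9/(800\log N)$, by the choice of $m$ if $m<h$, and by $D\le1/\lambda$ if $m=h$. Put $v=15/(800\log N)$ and apply Theorem \ref{thm:tropp} with $t=1/2$, $a=1/J\le v/3$ and
$$V=v(\Sigma\Sigma_\lambda^{-1}+e_1e_1^\top).$$
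Since $v\le\|V\|\le2v$ and $\tr V\le2Dv$, we get
\begin{equation}\label{eq:fail}
\Pr(\mathcal G^c)\le8De^{-1/(17v)}\le8DN^{-3}.
\end{equation}

Next, write
$$\widehat W-w^*=(\widehat\Sigma+\lambda I)^{-1}e,\quad e=(\widehat\Sigma-\Sigma)u+\lambda u-\zeta.$$
On $\mathcal G$ we have $\Ex(\widehat W)\le4\|e\|^2_{\Sigma_\lambda^{-1}}$. We bound the three parts of $e$ in turn. Independence and \eqref{eq:four} with $M=\E[uu^\top]$ give
\begin{align*}
\E\|(\widehat\Sigma-\Sigma)u\|^2_{\Sigma_\lambda^{-1}}
&\le\frac1J\E\big[\|U\|_M^2\|U\|^2_{\Sigma_\lambda^{-1}}\big]\\
&\le\frac DJ\Big(\frac{2\nu}s+\frac{36\nu}h\Big)\le\frac{C\nu D}N,
\end{align*}
where the second line uses \eqref{eq:u3} and \eqref{eq:small}. The second part satisfies $\|\lambda u\|^2_{\Sigma_\lambda^{-1}}\le\lambda\|u\|^2$, which is controlled by \eqref{eq:u2}. The third satisfies $\E\|\zeta\|^2_{\Sigma_\lambda^{-1}}\le4\nu D/(hK)$ by \eqref{eq:u4}.

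On $\mathcal G^c$ we use $\Ex(\widehat W)\le2\|u\|_\Sigma^2+2\|\bar G\|^2/\lambda^2$. The right side is independent of $\mathcal G$ and has mean at most $C\nu N^2$, by \eqref{eq:u4} and \eqref{eq:small}. By \eqref{eq:fail}, this event contributes at most $C\nu D/N$.
\end{proof}

The familiar bound for ridge regression on the pooled data has the form $\lambda r^2+\sigma^2d_\lambda/N$; see, e.g., \cite{cdv}. Theorem \ref{thm:ls} recovers it when $D\asymp d_\lambda$ and $\sigma\gtrsim r$. It does not recover the faster centralized rates that are available when $\sigma\ll r$.

\begin{cor}[Minimax Rate]\label{cor:ls}
Consider least squares with $\|X\|\le1$, $|Y|\le1$ and a global risk minimizer $w^*\in\Ball$. There is a one-round protocol, depending only on $n,K,d$ and using $O(d\log^2N)$ bits per node, for which
$$\E[\Ex(\widehat W)]\le C\min\Big\{\frac{d+\log N}N,\frac1{\sqrt N}\Big\}.$$
\end{cor}
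\begin{proof}
Assumption \ref{ass:ls} holds with $r=1$ and $\sigma=2$. Take $D=\min\{d,1/\lambda\}$, with $\lambda=800\log N/N$ for the first bound and $\lambda=800/\sqrt N$ for the second. If $\lambda>1$, then $N$ is bounded and the output $0$ suffices.

Every transmitted vector has norm at most $n$. On this set the server's output is an $N^{O(1)}$-Lipschitz function of the messages, since $\lambda\ge1/N$. Rounding each vector to an $N^{-C}$-net therefore moves the output by at most $1/N$, at a cost of $O(d\log N)$ bits per vector.
\end{proof}

To see that this is the centralized minimax rate when $d\ge\log N$, recall the usual example (compare \cite{shamir}). Let $X$ be uniform on $d'=\min\{d,\lfloor\sqrt N\rfloor\}$ basis vectors, and let $Y\in\{\pm1\}$ have mean $\pm c\sqrt{d'/N}$ on each of them. Then $w^*\in\Ball$, and Assouad's lemma gives excess risk $\Omega(d'/N)$ even with all of the data in one place.

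\subsection{General Convex Losses}
When the gradient is not affine, the local gradients do not determine the gradient at any common point. They still determine an affine lower bound on $L$, namely the average of the tangent planes at the local models. The difference between $L$ and this lower bound is nonnegative and has mean $O(1/\sqrt n)$ at $w^*$. It therefore needs to be estimated only to small relative error, which takes few samples.

\begin{thm}[Convex Lipschitz Loss]\label{thm:cvx}
Suppose that Assumption \ref{ass:cvx} holds. Let $\rho=1$ if the loss is smooth, and $\rho=\sqrt{d\log N}$ otherwise. For every integer $m\ge1$, there is a one-round protocol in which each node sends at most two vectors and $m$ samples, and
$$\E[\Ex(\widehat W)]\le\frac C{\sqrt{n+K\min\{n,\,m\sqrt n/\rho\}}}.$$
In particular, $m=\lceil\rho\sqrt n\rceil$ gives the rate $O(1/\sqrt{nK})$ for every $K$.
\end{thm}

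The server uses the following lemma. Its smooth case rests on the self-bounding property used in \cite{sst}. Its general case combines private risk minimization \cite{bst} with the fact that privacy implies generalization \cite{dwork}. Privacy serves only to prevent overfitting here; the protocol itself is not private.

\begin{lem}\label{lem:server}
Let $f_z:\R^d\to[0,\infty)$ be convex, $2$-Lipschitz and at most $4$ on $\Ball$, and put $f=\E f_Z$. Let $\rho=1$ if every $f_z$ is smooth, and $\rho=\sqrt{d\log N}$ otherwise. Given $G\in\Ball$, $\eta\in(0,1]$ and $J$ i.i.d.\ samples, one can compute $W\in\Ball$ such that for every $w\in\Ball$,
$$\E[\ip G{W-w}+f(W)]\le(1+2\eta)f(w)+\frac{C\rho}{\eta J}+\frac4N.$$
\end{lem}
\begin{proof}
In the general case, consider
$$\Phi(w)=\ip Gw+\frac{1+2\eta}J\sum_{j=1}^Jf_{Z_j}(w).$$
Its subgradients have norm at most $7$ and change by at most $\Delta=12/J$ when one sample is replaced. Run $R=J^2$ projected subgradient steps with Gaussian noise of standard deviation $\varsigma=3\Delta\sqrt{R\log N}/\eta$, and let $W$ be the average iterate. By \eqref{eq:sgd},
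$$\E[\Phi(W)-\Phi(w)]\le\sqrt{(49+d\varsigma^2)/R}\le C\rho/(\eta J).$$
By Theorem \ref{thm:dp}, the procedure is $(\eta,1/N)$-differentially private. If $W^{(j)}$ is its output after $Z_j$ is replaced by an independent copy, then
$$\E f(W)=\E f_{Z_j}(W^{(j)})\le e^\eta\E f_{Z_j}(W)+4/N.$$
Since $e^\eta\le1+2\eta$, the last two displays give the claim.

In the smooth case, nonnegativity gives $\|\nabla f_z\|^2\le2f_z$. Start from $w_1=0$ and set
$$w_{j+1}=\Pi\big(w_j-\tfrac\eta4(G+g_j)\big),\quad g_j=(1+\eta)\nabla f_{Z_j}(w_j).$$
The projection inequality and Young's inequality give
\begin{align*}
&\ip G{w_{j+1}-w}+\ip{g_j}{w_j-w}\\
&\quad\le\tfrac2\eta\big(\|w_j-w\|^2-\|w_{j+1}-w\|^2\big)+\tfrac\eta8\|g_j\|^2.
\end{align*}
The last term is at most $\eta f_{Z_j}(w_j)$. By convexity,
$$\sum_{j=1}^J\big[\ip G{w_{j+1}-w}+f_{Z_j}(w_j)-(1+\eta)f_{Z_j}(w)\big]\le\frac2\eta.$$
Replacing $w_{j+1}$ by $w_j$ changes the sum by at most $1$. Take expectations and apply Jensen's inequality to $W=\frac1J\sum_{j\le J}w_j$.
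\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cvx}]
Let $h=\lfloor n/3\rfloor$. If $m>h$, each node sends $h$ samples and the server runs projected SGD, which has excess risk at most $1/\sqrt{hK}$ by \eqref{eq:sgd}. So assume that $m\le h$.

Node $k$ runs projected SGD on $h$ samples and lets $V_k$ be a uniformly random iterate. By \eqref{eq:sgd},
\begin{equation}\label{eq:anchor}
\E\ip{\nabla L(V_k)}{V_k-w^*}\le1/\sqrt h.
\end{equation}
It lets $G_k$ be the average of $\nabla\ell(V_k,Z)$ over $h$ further samples, and sends $V_k$, $G_k$ and $m$ unused samples.

Let $J=mK$. If $J\le\rho\sqrt n$, the server outputs $V_1$, and \eqref{eq:anchor} gives the claim by convexity. Otherwise it defines
$$f_z(w)=\ell(w,z)-\frac1K\sum_k\big[\ell(V_k,z)+\ip{\nabla\ell(V_k,z)}{w-V_k}\big].$$
These functions satisfy the hypotheses of Lemma \ref{lem:server}. The server applies the lemma to the $J$ received samples, with $G=\bar G$ and $\eta=(\rho\sqrt n/J)^{1/2}$.

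For the analysis, condition on all $(V_k,G_k)$, which are independent of the received samples. With $g=\frac1K\sum_k\nabla L(V_k)$, we have the identity
$$\Ex(w)=\ip g{w-w^*}+f(w)-f(w^*).$$
Since $L(w^*)\le L(V_k)$, \eqref{eq:anchor} gives $\E f(w^*)\le1/\sqrt h$. Also $\E\|\bar G-g\|\le1/\sqrt{hK}$. Lemma \ref{lem:server} with $w=w^*$ now yields
\begin{align*}
\E[\Ex(\widehat W)]&\le\frac{2\eta}{\sqrt h}+\frac{C\rho}{\eta J}+\frac4N+\frac2{\sqrt{hK}}\\
&\le C\big(J\sqrt n/\rho\big)^{-1/2}+CN^{-1/2}.
\end{align*}
Both $J\sqrt n/\rho$ and $N$ are at least $n$, so the claim follows.
\end{proof}

\section{Communication Constraints}
We now show that the $\sqrt n$ in Theorem \ref{thm:cvx} is unavoidable, even for linear models and arbitrary messages. Consider losses $\ell(w,(x,y))=\phi(\ip wx,y)$ with $\|x\|\le1$ and $|y|\le1$. We require $\phi(t,y)$ to be convex and $1$-Lipschitz in $t$, and $1$-Lipschitz in $y$ when $|t|\le1$. This includes the absolute, hinge and logistic losses.

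Let $\mathcal R_B$ be the minimax expected excess risk on $\Ball$, over all such distributions and all one-round protocols with $B\ge1$ bits per node. Shared randomness is allowed. Define
$$N_B=n+K\min\{n,B\sqrt n\}.$$

\begin{thm}[Bits and Excess Risk]\label{thm:bits}
The following hold for all $K\ge1$.
\begin{itemize}
\item[(i)] For every loss of the above form, if $B\ge Cd\log N$, then
$$\mathcal R_B\le C(d\log N)^{3/4}N_B^{-1/2}.$$
If $B\ge C\sqrt n\,(d\log N)^{3/2}$, then $\mathcal R_B\le C/\sqrt N$.
\item[(ii)] For the absolute loss $\phi(t,y)=|t-y|$, if $d\ge C\log N$, then
$$\mathcal R_B\ge c(\log N)^{-C}N_B^{-1/2}.$$
\end{itemize}
\end{thm}

The converse hides a large table and an index in the distribution. A good model must reveal the indexed Fourier coefficient of the table, but no single node can identify the index. Hiding an index is also the idea behind the one-round bound of \cite{as}. Fourier analysis on the cube was used to prove lower bounds for sketching $\ell_1$ objectives in \cite{lww}.

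\begin{proof}[Proof of (i)]
Fix a $1/N$-net of $\Ball$, whose points take $O(d\log N)$ bits to describe. At the outset, round each covariate to this net and each label to accuracy $1/N$. This changes $L$ by at most $2/N$ on $\Ball$.

Run the protocol of Theorem \ref{thm:cvx} on the rounded data, with two changes. Local SGD evaluates each subgradient at the net point nearest to the iterate, and $V_k$ is a random one of these net points. This adds at most $1/N$ to \eqref{eq:anchor}. The vector $G_k$ is also rounded, which adds at most $1/N$ to $\|\bar G-g\|$. We may now take $m\asymp B/(d\log N)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of (ii)]
If $B\ge\sqrt n$, the claim follows from the centralized bound $c/\sqrt N$. That bound is the two-point argument with $X=e_1$ and $Y\in\{\pm1\}$ of mean $\pm c/\sqrt N$. So assume that $B<\sqrt n$.

\emph{Parameters.} Let $Q=\lceil8\log(20K)\rceil$, $p_1=\lceil\frac12\log_2n\rceil$ and $M_1=2^{p_1}$. Let $p_2$ be the least positive integer for which $M_2=2^{p_2}$ satisfies
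$$M:=M_1M_2\ge32KQB.$$
Then $p:=p_1+p_2=O(\log N)$ and
\begin{equation}\label{eq:size}
M_1^2M_2\le128\,QN_B.
\end{equation}
Set $\theta=1/\sqrt{nQ}$ and $A=p^2\sqrt Q$.

The distribution depends on an index $q=(a,b)\in\{0,1\}^{p_1}\times\{0,1\}^{p_2}$ and on a table of signs $T_{\alpha,\beta}$ indexed by the same set. Draw $q$ and $T$ independently and uniformly. We bound the Bayes risk from below, so we may assume that the protocol is deterministic. Define
$$\widehat T_q=M_2^{-1/2}\sum_\beta T_{a,\beta}(-1)^{\ip\beta b}.$$
The map $T\mapsto\widehat T$ is orthogonal on $\R^M$. Since $\E\widehat T_q^2=1$ and $\E\widehat T_q^4\le3$, we have $\E|\widehat T_q|\ge1/\sqrt3$.

\emph{The distribution.} We use $p+1$ coordinates and write $w=(v,\omega)/\sqrt{p+1}$, with $v=(v',v'')\in\R^{p_1}\times\R^{p_2}$ and $\omega\in\R$. The box $\mathcal X=[0,1]^p\times[-1,1]$ corresponds to a subset of $\Ball$. We first describe each sample by a loss $[F]_+$ with $F$ affine. There are three equally likely kinds.
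\begin{enumerate}
\item An \emph{index sample} has a uniform $j\in\{1,\ldots,p\}$ and a sign $\epsilon$ with conditional mean $\theta(2q_j-1)$. Its loss is $A[1-\epsilon v_j]_+$.
\item A \emph{table sample} has a uniform pair $(\alpha,\beta)$ and an independent $t\in\{0,\ldots,p_2\}$. The value $t=0$ has probability $1/(2p_2+1)$, and every other value has twice that probability. The loss is
$$\Big[\ip\beta{v''}-t+\tfrac12+\tfrac12(-1)^tT_{\alpha,\beta}\,\omega-pH_\alpha(v')\Big]_+,$$
where $H_\alpha$ is the affine function equal to $\|v'-\alpha\|_1$ on $[0,1]^{p_1}$.
\item A \emph{boundary sample} picks one of the $2(p+1)$ inequalities defining $\mathcal X$ uniformly. Its loss is $4(p+1)A$ times the amount by which that inequality is violated.
\end{enumerate}
Let $L_1,L_2,L_3$ be the mean losses of the three kinds.

Choose $R\le C(\log N)^C$ such that every $F$ above satisfies $|F|\le R$ on $\Ball$. There,
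$$[F]_+=\tfrac12|F|+\tfrac12|F+R|-R/2.$$
Use a fair coin to replace each sample by $|F|/(2R)$ or $|F+R|/(2R)$. Both have the form $|\ip wx-y|$ with $\|x\|\le1$ and $|y|\le1$. This defines a distribution $\pi_{q,T}$ whose risk on $\Ball$ is $(L_1+L_2+L_3)/(6R)$ plus a constant.

\emph{A good model reveals $\widehat T_q$.} The function $L_1+L_2$ is $2A$-Lipschitz in the $\ell_1$ norm of $(v,\omega)$, and $L_3$ equals $2A$ times the $\ell_1$ distance to $\mathcal X$. Clipping the output to $\mathcal X$ therefore does not increase its risk, and we assume that this has been done.

On $\mathcal X$,
$$L_1(v)-L_1(q)=\frac{A\theta}p\|v-q\|_1=\frac p{\sqrt n}\|v-q\|_1.$$
Table samples with $\alpha\ne a$ have nonnegative loss, and their loss vanishes at $v=q$ because $p\ge p_2+1$. Those with $\alpha=a$ make up a fraction $1/M_1\le1/\sqrt n$ of the table samples, and their losses are $p$-Lipschitz in the $\ell_1$ norm of $v$. It follows that replacing $v$ by $q$ does not increase $L_1+L_2$.

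At $v=q$, a table sample with $\alpha=a$ has zero loss if $t>\ip\beta b$. Otherwise its loss is affine in $\omega\in[-1,1]$. Using $1+2\sum_{t=1}^j(-1)^t=(-1)^j$, we find that the coefficient of $\omega$ in $L_2(q,\omega)$ is $\tau\widehat T_q$, where
$$\tau=\frac1{(4p_2+2)M_1\sqrt{M_2}}.$$
Comparing with the best value of $\omega$ gives
\begin{equation}\label{eq:reveal}
\Ex(w)\ge\frac\tau{6R}\big(|\widehat T_q|+\widehat T_q\omega\big).
\end{equation}

\emph{A few messages simulate every index.} Let $\pi_T^0$ be the distribution obtained by making the signs $\epsilon$ unbiased. It does not depend on $q$. Regard a dataset as including the variables used to generate it. Its likelihood ratio under $\pi_{q,T}$ relative to $\pi_T^0$ is
$$\Lambda_q=\prod_{i=1}^n(1+\theta\chi_i),$$
where $\chi_i=\epsilon_i(2q_{j_i}-1)$ for an index sample and $\chi_i=0$ otherwise. This ratio does not depend on $T$. Under $\pi_{q,T}$, the $\chi_i$ are i.i.d.\ in $[-1,1]$ with mean $\theta/3$. Since $n\theta^2=1/Q$, Hoeffding's inequality gives
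$$\Pr\{\Lambda_q>e\}\le\Pr\Big\{\sum_i\chi_i>\frac1\theta\Big\}\le e^{-Q/8}\le\frac1{20K}.$$

For each node, draw $Q$ independent datasets from $\pi_T^0$ and compute that node's message on each. We reuse these $KQ$ messages for every index. Given $q$, accept each dataset independently with probability $e^{-1}\Lambda_q\mathbf 1\{\Lambda_q\le e\}$. For each node, select the message from its first accepted dataset, or its first message if none is accepted. Give the selected messages to the server, and let $\tilde\omega_q\in[-1,1]$ be the resulting value of $\omega$.

An accepted dataset has the true law conditioned on $\Lambda_q\le e$. Each trial succeeds with probability at least $0.95/e>1/3$, so all $Q$ trials at a node fail with probability at most $1/(20K)$. Hence, for every $q$ and $T$, the law of $\tilde\omega_q$ is within total variation distance $1/10$ of the law of the true output $\omega$. Consequently,
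\begin{equation}\label{eq:sim}
\E[\widehat T_q\omega]\ge\frac1M\E\ip{\widehat T}{\tilde\omega}-\frac15\E|\widehat T_q|.
\end{equation}

\emph{Counting.} Condition on the positions and values of all simulated index samples, and on the uniform variables used for acceptance. These are independent of $T$. The whole vector $\tilde\omega\in[-1,1]^M$ is now determined by $KQB$ bits, so it lies in a fixed set of at most $2^{KQB}$ vectors. For each fixed vector $y$ in this set, $\ip{\widehat T}y$ is centered and sub-Gaussian with variance proxy $M$. The sub-Gaussian maximal inequality gives
$$\frac1M\E\ip{\widehat T}{\tilde\omega}\ge-\sqrt{\frac{2KQB\log2}M}\ge-0.21.$$
Combining this with \eqref{eq:reveal} and \eqref{eq:sim},
$$\mathcal R_B\ge\frac\tau{6R}\Big(\frac4{5\sqrt3}-0.21\Big)\ge\frac\tau{24R}.$$
The claim follows from \eqref{eq:size}.
\end{proof}

Suppose that $d\ge C\log N$ and that $K$ exceeds a sufficiently large power of $\log N$. By Theorem \ref{thm:bits}, any one-round protocol that attains the centralized rate for the absolute loss must send $\sqrt n/(\log N)^{O(1)}$ bits per node, and $O(\sqrt n\,(d\log N)^{3/2})$ bits are enough. For the squared loss, Corollary \ref{cor:ls} needs only $O(d\log^2N)$ bits. The two bounds in Theorem \ref{thm:bits} agree up to logarithmic factors when $d$ is polylogarithmic in $N$. We have not determined the exact dependence on $d$ in higher dimensions.

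\end{document}
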